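# How Far Can Learning Across Games Destabilize Strict Equilibria?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mengel's model of learning across games, players learn both how to act and whether to tell games apart. Arbitrarily small reasoning costs are said to destabilize strict Nash equilibria. We study the limits of this effect in the mean dynamics with two games and vanishing noise. With 2×2 games and no payoff ties, a strict equilibrium is always played in the long run from an open set of initial states. A 2×2 conflict game can deprive it of a stable *rest point*, but this is possible if and only if the ratio λ of partition noise to action noise satisfies 1 ≤ λ < (1+√5)/2. With at least 4×6 actions and λ large enough, the effect can be far stronger. For any game and any of its strict equilibria we construct one (non-generic) second game such that, for all small reasoning costs, almost every trajectory leaves that equilibrium at arbitrarily late times. This holds even for equilibria in strictly dominant actions.

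*JEL Classification:* C72, C73.

*Keywords:* Learning, Analogies, Strict Equilibrium, Evolutionary Drift.

## 1 Introduction

Few predictions of learning theory are as robust as the stability of strict equilibria. Mengel (2008, 2012) argues that it can fail when agents face several games and pay a small cost for distinguishing them. Her criterion is that no asymptotically stable rest point of the joint learning process induces the equilibrium.

A rest point, however, requires behavior to settle in every game. Think of two colleagues who have agreed where to meet, and who also play an inspection game. If inspections fluctuate forever, the joint process never comes to rest. Yet the colleagues may go on meeting at the same place. There are therefore two questions: when does a strict equilibrium lose its stable rest point, and can players be made to stop playing it?

We address both in Mengel's dynamics with two games. Let λ be the ratio of noise in partition choice to noise in action choice. For arbitrarily small reasoning costs we prove the following.

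- With two actions per player and no payoff ties, every strict equilibrium continues to be played from an open set of initial states, whatever λ is.
- A 2×2 conflict game can remove all stable rest points inducing a strict equilibrium if and only if 1 ≤ λ < (1+√5)/2. For all other λ, Proposition 3(ii) of Mengel (2008) fails for such games.
- With at least 4×6 actions and λ large enough, *any* strict equilibrium of *any* game can be upset by one suitably chosen second game. From almost every initial state, play fails to remain near the equilibrium.

The last result is the main one. It rules out stable cycles and all other attractors near the equilibrium, as well as stable points. The first result shows that it cannot be obtained from a 2×2 conflict game.

Section 2 recalls the model and Section 3 states the results. Section 4 discusses their scope, Section 5 reviews related work and Section 6 concludes. All proofs are in the appendices. Numbered statements attributed to Mengel refer to the August 2008 version.

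## 2 The Model

### 2.1 Games, Partitions, Payoffs

Two players face games $\gamma_1,\gamma_2$ with frequencies $f_1,f_2>0$. Player $i$ has the same $M_i$ actions in both games, and $M=\max_i M_i$. We omit the player index when possible.

A player uses the *coarse* partition with probability $q$. Otherwise she uses the *fine* one, which costs $\xi>0$ more. Her mixed actions in the analogy classes $\{\gamma_1,\gamma_2\}$, $\{\gamma_1\}$ and $\{\gamma_2\}$ are $c$, $s$ and $p$. Her observed play is
$$\sigma_1=qc+(1-q)s,\qquad \sigma_2=qc+(1-q)p .$$
The frequency-weighted payoffs of action $b$ are $u_b=f_1\pi^i(b,\sigma_1^{-i},\gamma_1)$ and $v_b=f_2\pi^i(b,\sigma_2^{-i},\gamma_2)$.

### 2.2 Learning

With action noise $\varepsilon$ and partition noise $\lambda\varepsilon$, Mengel's mean dynamics (her equations (5)–(6)) are
$$\begin{aligned}
\dot c_b&=q\,c_b\,[(u+v)_b-c\cdot(u+v)]+\varepsilon(1-M_ic_b),\\
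\dot s_b&=(1-q)\,s_b\,[u_b-s\cdot u]+\varepsilon(1-M_is_b),\\
\dot p_b&=(1-q)\,p_b\,[v_b-p\cdot v]+\varepsilon(1-M_ip_b),\\
\dot q&=q(1-q)\,[c\cdot(u+v)-s\cdot u-p\cdot v+\xi]+\lambda\varepsilon(1-2q).
\end{aligned}\tag{1}$$
As in her paper, $\varepsilon\to0$ with $\lambda>0$ and $\xi$ fixed. Adding constants to payoffs does not change (1), so we allow negative payoffs.

Let $(A,a)$ be a strict equilibrium of $\gamma_1$. Write $R_\delta$ for the set of states with $\sigma_1^1(A)\ge1-\delta$ and $\sigma_1^2(a)\ge1-\delta$. We say that the equilibrium

- is **induced at a stable point** if, along a sequence $\varepsilon\to0$, there are asymptotically stable rest points whose play in $\gamma_1$ tends to $(A,a)$;
- **persists** if there is a nonempty open set of initial states such that, for every $\delta>0$ and all small $\varepsilon$, trajectories from this set eventually stay in $R_\delta$;
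- is **abandoned** if for some $\delta>0$ and all small $\varepsilon$, the trajectory from Lebesgue-almost every initial state is outside $R_\delta$ at arbitrarily late times.

The first notion is Mengel's. An abandoned equilibrium has neither of the first two properties.

## 3 Results

### 3.1 An Example

Consider two of the three games in Mengel's opening example, with actions $H,L$:
$$\gamma_1:\begin{pmatrix}2,2&1,1\\1,1&2,2\end{pmatrix},\qquad \gamma_2:\begin{pmatrix}2,1&1,2\\1,2&2,1\end{pmatrix}.$$

**Claim 1** *For all small $\xi>0$, the equilibrium $(H,H)$ of $\gamma_1$ is induced at a stable point if $\lambda=2$, but not if $\lambda=1$. It persists in both cases.*

**Proof.** Appendix B. ■

Each player can randomize between "play $H$ everywhere" and "distinguish the games, playing $H$ in the first and $L$ in the second". This produces the mixing needed in $\gamma_2$ and leaves $\gamma_1$ untouched. When $\lambda=1$ the resulting rest point is unstable, but both alternatives still prescribe $H$ in $\gamma_1$.

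### 3.2 Persistence with Two Actions

**Proposition 1** *Let $(H,H)$ be a strict equilibrium of $\gamma_1$. Suppose each player has a second action $L$ such that any further action is strictly dominated in $\gamma_2$ by both $H$ and $L$. Suppose also that in $\gamma_2$ no player is indifferent between $H$ and $L$ against $H$ or against $L$. Then $(H,H)$ persists for all small $\xi>0$ and every $\lambda>0$.*

**Proof.** Appendix A. ■

To change play in $\gamma_1$, the second game would have to teach the coarse class to play $L$. But whenever $L$ becomes attractive, the fine partition offers the same gain without the loss in $\gamma_1$, and so it spreads faster.

The proposition covers the 3×3 games in Mengel's Claim 2. The strict equilibrium that is discarded there is in fact played in the long run from an open set of initial states.

### 3.3 Destabilization of Rest Points

Call a 2×2 game without pure equilibria a *conflict game*, and let $\varphi=(1+\sqrt5)/2$.

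**Proposition 2** *Consider pairs of 2×2 games in which $(H,H)$ is a strict equilibrium of $\gamma_1$ and $\gamma_2$ is a conflict game. Fix any frequencies.*

*(i) If $\lambda<1$ or $\lambda\ge\varphi$, then for every such pair and all small $\xi>0$, $(H,H)$ is induced at a stable point.*

*(ii) If $1\le\lambda<\varphi$, there is a nonempty open set of such pairs for which, for all small $\xi>0$, it is not.*

**Proof.** Appendix B. ■

The proof of Mengel's Proposition 3(ii) excludes rest points that use both partitions, and it takes unused classes to play best replies. However, the rest point described after Claim 1 exists for every $\lambda$ and is stable for $\lambda\ge\varphi$. For $\lambda<1$ there is also a stable point with the fine partition, at which the coarse class is visited too rarely to learn $H$.

### 3.4 Abandonment of Strict Equilibria

**Proposition 3** *There is an absolute constant $C_0$ with the following property. Let $\gamma_1$ be any game with $M_1\ge4$ and $M_2\ge6$, and let $(A,a)$ be any strict equilibrium of it. Fix any frequencies and any $\lambda\ge C_0M\log M$. Then there is a game $\gamma_2$ such that $(A,a)$ is abandoned for all small $\xi>0$.*

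*One may take any $\delta\in(0,\frac12]$ such that $A$ is the unique best reply to every mixed action with weight at least $1-\delta$ on $a$.*

**Proof.** Appendix C. ■

If $A$ and $a$ are strictly dominant, we can take $\delta=\frac12$. At arbitrarily late times some player then uses strictly dominated actions in $\gamma_1$ with probability above one half.

The second game works as a slow clock. Player 1 has three actions between which he would be indifferent were it not for player 2's trembles. The trembles make his mixture rotate. During each turn, player 2's best reply in $\gamma_2$ moves from an action $n$ to $a$, and soon afterwards to an action $z$.

As $a$ catches up with $n$, the reasoning cost makes her merge the games just *before* the class $\{\gamma_2\}$ would have switched to $a$. That class falls out of use and keeps its obsolete action $n$. When $z$ becomes best, distinguishing the games again would mean playing $n$, so it does not pay. She learns $z$ in the coarse class instead, and thus plays it in $\gamma_1$ too.

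## 4 Discussion

Proposition 3 assumes a large $\lambda$, which is the case in which rarely used classes receive the most training. The same $\gamma_2$ works for all small $\xi$. Moreover, $\gamma_2$ has an equilibrium that is stable when that game is learned alone (see the end of Appendix C).

The construction has limits. The game $\gamma_2$ has payoff ties and large stakes, and it depends on $\lambda$. We show that play does not stay near $(A,a)$, and make no claim that it settles elsewhere. We do not know whether a generic second game, a small $\lambda$ or three actions could suffice. Finally, all our results concern the differential equations (1).

## 5 Related Literature

The model and the idea of destabilizing strict equilibria through a second game are due to Mengel (2008, 2012). Hopkins (2002) relates perturbed reinforcement learning to the replicator dynamics. Mertikopoulos and Sandholm (2024) study similarity among actions within one game. Strict equilibria are stable in their dynamics, and they contrast this with Mengel's conclusion. We know of no earlier result that gives the threshold in Proposition 2 or excludes all attractors as in Proposition 3.

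Our construction borrows three ideas. That vanishing noise steers play along a set of equilibria is the drift of Gale, Binmore and Samuelson (1995) and Binmore and Samuelson (1999). The clock is a variant of the rock–paper–scissors oscillator with mutation studied by Mobilia (2010). Hofbauer and Sandholm (2011) use cycles to keep dominated strategies alive, under dynamics other than the replicator. We separate time scales with the theory of Fenichel (1979).

## 6 Conclusions

A strict equilibrium can lose its stable rest point and still be played. With two 2×2 games without ties, the equilibrium always persists, and a conflict game can remove its stable rest points only for a narrow range of noise ratios. With more actions and enough partition noise, one second game can make players leave any strict equilibrium, however small the cost of reasoning.

## References

[1] Binmore, K. and L. Samuelson (1999), Evolutionary Drift and Equilibrium Selection, *Review of Economic Studies* 66, 363–393.

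[2] Fenichel, N. (1979), Geometric Singular Perturbation Theory for Ordinary Differential Equations, *Journal of Differential Equations* 31, 53–98.

[3] Gale, J., K. Binmore and L. Samuelson (1995), Learning to Be Imperfect: The Ultimatum Game, *Games and Economic Behavior* 8, 56–90.

[4] Hofbauer, J. and W. Sandholm (2011), Survival of Dominated Strategies under Evolutionary Dynamics, *Theoretical Economics* 6, 341–377.

[5] Hopkins, E. (2002), Two Competing Models of How People Learn in Games, *Econometrica* 70, 2141–2166.

[6] Mengel, F. (2008), Learning Across Games, working paper, August.

[7] Mengel, F. (2012), Learning Across Games, *Games and Economic Behavior* 74, 601–619.

[8] Mertikopoulos, P. and W. Sandholm (2024), Nested Replicator Dynamics, Nested Logit Choice, and Similarity-Based Learning, arXiv:2407.17815.

[9] Mobilia, M. (2010), Oscillatory Dynamics in Rock-Paper-Scissors Games with Mutations, *Journal of Theoretical Biology* 264, 1–10.

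## A Appendix: Proof of Proposition 1

The restriction of $\gamma_2$ to $\{H,L\}^2$ has either a strict equilibrium or a strict best-reply cycle.

**Strict equilibrium.** A player whose equilibrium action in $\gamma_2$ is $H$ is assigned the coarse partition with $H$. Otherwise she is assigned the fine partition with $(H,L)$. For small $\xi>0$ this is strictly better than any other choice of partition and actions. Nearby, whatever the unused classes prescribe, the probability $y$ of the wrong partition, or of a wrong action in a used class, satisfies $\dot y\le-\text{const}\cdot y+O(\varepsilon)$. Persistence follows.

**Cycle.** Call $c_b,s_b$ ($b\ne H$) and $p_b$ ($b\neq L$) *errors*. Suppose for now that all errors are at most $\eta$, where $\eta$ is small relative to $\xi$. Put $D=v_H-v_L$. Then
$$\dot q=q(1-q)(D+\xi+O(\eta))+\lambda\varepsilon(1-2q).$$
Starting from $q\in(\frac13,\frac23)$, both $q$ and $1-q$ stay above a constant times $\varepsilon$.

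Choose $\beta\in(0,\frac18]$ with $\beta\max|D|\le\xi/8$. Replace the errors $p_H$ and $c_L$ by the larger quantities
$$P=p_H\,q^{\beta-1},\qquad Q=c_L\,(1-q)^{\beta-1}.$$
Differentiating gives
$$\dot P\le P\big[(1-q)\big(\beta D-(1-\beta)\xi+O(\eta)\big)+\lambda\varepsilon\big]+O(\varepsilon^\beta),$$
$$\dot Q\le Q\big[q\big(u_L-u_H-\beta D+(1-\beta)\xi+O(\eta)\big)+\lambda\varepsilon\big]+O(\varepsilon^\beta).$$
Every other error is an action strictly worse than the prevailing action of its class. So for small $\xi$ and $\eta$, each $Y$ among $P$, $Q$ and the other errors satisfies
$$\dot Y\le(-\xi r/2+\lambda\varepsilon)Y+O(\varepsilon^\beta),\qquad\text{with } r=q\text{ or }r=1-q.\tag{2}$$

Fix a small $\eta_0>0$ depending only on $\gamma_2$, and suppose some such $r$ stays below $\eta_0$. Its owner then plays nearly a pure action in $\gamma_2$. Within time $O(\log(1/\varepsilon))$ the opponent comes close to the best reply and stays there. Against that reply the owner's other action is strictly better. Hence $r$ grows exponentially and exceeds $\eta_0$ within a further $O(\log(1/\varepsilon))$.

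Since $\dot q$ is bounded, $\int r\,dt$ is therefore at least a positive constant over every interval of some length $T_\varepsilon=O(\log(1/\varepsilon))$. As $\varepsilon T_\varepsilon\to0$, inequality (2) yields
$$Y(t)\le k_1e^{-k_2t/T_\varepsilon}\,Y(0)+O(\varepsilon^\beta T_\varepsilon),$$
with $k_1,k_2>0$ independent of $\varepsilon$. If every $Y(0)<\eta/(2k_1)$, the errors never reach $\eta$, so the estimate holds for all $t$. These conditions define an open set of initial states independent of $\varepsilon$. ■

## B Appendix: Proofs of Proposition 2 and Claim 1

Here $c$ and $s$ denote probabilities of $L$, and $p$ denotes the probability of $H$. Put $U=u_H-u_L$, $D=v_H-v_L$ and $\theta=\log\frac q{1-q}$. Then
$$\begin{aligned}
\dot c&=-qc(1-c)(U+D)+\varepsilon(1-2c),\\
\dot s&=-(1-q)s(1-s)U+\varepsilon(1-2s),\\
\dot p&=(1-q)p(1-p)D+\varepsilon(1-2p),\\
\dot\theta&=(1-p)D+\xi-c(U+D)+sU+\lambda\varepsilon\big(\tfrac1q-\tfrac1{1-q}\big).
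\end{aligned}\tag{3}$$
The probability of $H$ in $\gamma_2$ is $\sigma=q(1-c)+(1-q)p$. Each $D^i$ is affine in $\sigma^{-i}$ with slope $\alpha_i$, and $\alpha_1\alpha_2<0$.

**Step 1: a rest point using both partitions.** Write $(c,s,p)=\varepsilon(\tilde c,\tilde s,\tilde p)$. Then $\dot\theta=D+\xi+\varepsilon N$ and $\sigma=q+\varepsilon S$, where
$$N=-\tilde c(U+D)+\tilde sU-\tilde pD+\lambda\big(\tfrac1q-\tfrac1{1-q}\big),\qquad S=-q\tilde c+(1-q)\tilde p .$$
Each rescaled variable $y$ obeys $\dot y=1-\kappa_yy+O(\varepsilon)$, with
$$\kappa_c=q(U+D),\qquad\kappa_s=(1-q)U,\qquad\kappa_p=-(1-q)D.$$

For $\varepsilon=0$ and small $\xi$ there is a rest point with $D^1=D^2=-\xi$ and $y=1/\kappa_y$. Its Jacobian is block triangular. The eigenvalues are the six numbers $-\kappa_y<0$ and $\pm\mathrm i\omega$, where $\omega^2=-\alpha_1\alpha_2w_1w_2$ and $w=q(1-q)$. By the implicit function theorem the rest point continues uniquely to small $\varepsilon>0$.

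Let $\nu$ be the eigenvalue near $\mathrm i\omega$, and let the prefix $\delta$ denote variations along its eigenvector. Up to $O(\varepsilon)$,
$$\delta D=\nu\,\delta\theta,\qquad\delta U=0,\qquad\delta y=-\frac{\delta\kappa_y}{\kappa_y(\kappa_y+\nu)}.$$
To this order we can write $\delta N=n\,\delta\theta$ and $\delta S=k\,\delta\theta$ for each player. The two $\theta$-equations give
$$(\nu-\varepsilon n_1)(\nu-\varepsilon n_2)=\alpha_1\alpha_2(w_1+\varepsilon k_1)(w_2+\varepsilon k_2)+O(\varepsilon^2).$$
The $O(\varepsilon)$ displacement of the $w_i$ is real, so
$$\operatorname{Re}\nu=\frac\varepsilon2\sum_i\operatorname{Re}\Big(n_i+\frac{\mathrm i\omega k_i}{w_i}\Big)+O(\varepsilon^2).\tag{4}$$

Let $\chi(\kappa)=\omega^2/(\kappa^2+\omega^2)$. Since $\delta\kappa_c=((1-q)\kappa_c+q\nu)\delta\theta$, the terms containing $\tilde c$ contribute
$$\operatorname{Re}\frac{((1-q)\kappa_c+\mathrm i\omega q)^2}{\kappa_c(\kappa_c+\mathrm i\omega)}=(1-q)^2-(1-2q)^2\chi(\kappa_c)$$
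to $\operatorname{Re}(wn+\mathrm i\omega k)$. The remaining contributions are:

- $q^2-(1-2q)^2\chi(\kappa_p)$ from $\tilde p$, by symmetry;
- $q^2(1-\chi(\kappa_s))$ from $\tilde s$;
- $-\lambda((1-q)^2+q^2)$ from partition noise.

Thus $\operatorname{Re}\nu=-\frac\varepsilon2\sum_id_i/w_i+O(\varepsilon^2)$, where $-d_i$ is the sum of these four contributions. As $\xi\to0$, $q$ tends to the equilibrium probability of $H$ in $\gamma_2$ and $\chi(\kappa_p)\to1$. Therefore
$$d\to\big[\lambda(1-q)^2-2q(1-q)+(\lambda-1)q^2\big]+(1-2q)^2\chi(qU)+q^2\chi((1-q)U).\tag{5}$$

If $\lambda\ge\varphi$, then $\lambda(\lambda-1)\ge1$ and the bracket is nonnegative. The last term is positive, so the rest point is asymptotically stable.

If $\lambda<\varphi$, take $q=\lambda/(1+\lambda)$ for both players. The bracket equals $q^2(\lambda-1-1/\lambda)<0$. Scaling down the payoffs of $\gamma_2$ makes $\omega$, and hence both $\chi$ terms in (5), as small as we like. The limits (5) are then negative on an open set of pairs of games, and there the rest point is unstable.

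**Step 2: for $\lambda\ge1$ there is no other candidate.** Take a convergent sequence of rest points with $\varepsilon\to0$ whose play in $\gamma_1$ tends to $(H,H)$. By (3), each satisfies $qc(U+D)\le\varepsilon$ and $(1-q)sU\le\varepsilon$.

Suppose $\lim q<1$. Then $s\to0$, and the $\theta$-equation with $\lambda\ge1$ gives $(1-p)D+\xi\le0$ in the limit. Hence $D\le-\xi$ and $p\to0$. If also $\lim q>0$, then $c\to0$ and $D\to-\xi$.

Suppose $\lim q=1$. Then $c\to0$, and the $\theta$-equation gives $(1-p)D+\xi\ge0$ in the limit. Since $D<0$ forces $p\le\frac12$, we get $D\ge-2\xi$.

So the limit has $\sigma=q$ and is an $O(\xi)$-equilibrium of the conflict game. For small $\xi$ it must be interior. Thus $D^i\to-\xi$, and the rescaled variables tend to $1/\kappa_y$. By local uniqueness the sequence eventually consists of the rest points of Step 1. This proves (ii).

**Step 3: $\lambda<1$.** Put $q=\varepsilon\tilde q$, $s=\varepsilon\tilde s$ and $\vartheta=\log\frac p{1-p}$. With $G=cU-(1-c-p)D-\xi$,
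$$\dot\vartheta=D+\varepsilon\big(\tfrac1p-\tfrac1{1-p}-\tilde qD\big),\qquad\sigma=p+\varepsilon\tilde q(1-c-p),$$
$$\dot{\tilde q}=\lambda-G\tilde q+O(\varepsilon),\quad\dot{\tilde s}=1-U\tilde s+O(\varepsilon),\quad\dot c=\varepsilon\big[1-2c-\tilde qc(1-c)(U+D)\big].$$
Divide the last equation by $\varepsilon$ and set $\varepsilon=0$. The rest point conditions become $D=0$, $\tilde q=\lambda/G$, $\tilde s=1/U$ and
$$1-2c-\frac{\lambda c(1-c)U}{cU-\xi}=0.$$
At $\xi=0$ the left side has the root $c=\frac{1-\lambda}{2-\lambda}>0$, with derivative $\lambda-2<0$. So a nondegenerate rest point exists for small $\xi$ and $\varepsilon$.

Four of its eigenvalues are near $-G^i$ and $-U^i$. Two are $\varepsilon(\lambda-2+O(\xi))+o(\varepsilon)$, as one sees by eliminating the other variables. The remaining pair is given by (4), now with $w=p(1-p)$. Along that mode $\delta c=O(\varepsilon)$, and $\delta\tilde q=\tilde q(1-c-p)\nu\,\delta\vartheta/(G+\nu)$ to leading order. Each summand in (4) equals
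$$-w\Big(\frac1{p^2}+\frac1{(1-p)^2}\Big)-\frac{\tilde q(1-c-p)^2G\,\chi(G)}{w}<0.$$
The point is asymptotically stable, and its play in $\gamma_1$ is within $O(\varepsilon)$ of $(H,H)$. This completes (i). ■

**Proof of Claim 1.** With $q=\frac12$ the limit (5) is $\frac14(2\lambda-3+\chi(U/2))$. It is positive at $\lambda=2$ and negative at $\lambda=1$. Now apply Steps 1–2 and Proposition 1. ■

## C Appendix: Proof of Proposition 3

An *entire orbit* is a solution that stays in the state space for all real times. We show that $R_\delta$ contains at most one entire orbit, an unstable rest point. *Slow time* means $\tau=\varepsilon t$.

### C.1 Two Lemmas

On the simplex of vectors $x=(x_0,x_1,x_2)$, with indices modulo 3, consider the *clock equation*
$$x_k'=x_k(\phi_k-x\cdot\phi)+1-3x_k,\qquad\phi_k=\frac{48}{1+x_{k+1}}.\tag{6}$$
Let $x^\circ$ be the barycenter.

**Lemma 1** *There are constants $\rho\in(0,\frac12)$ and $\kappa,\tau^*>0$ such that, with $\mathcal D=\{|x-x^\circ|\le\rho/4\}$:*

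*(i) $x^\circ$ is a hyperbolic source and the only entire orbit in $\mathcal D$;*

*(ii) for every solution starting outside $\mathcal D$, there is a subinterval of $[0,\tau^*]$ on which $x_0-x_1$ rises from $0$ to $2\rho$ with speed at least $\kappa$.*

**Proof.** The linearization at $x^\circ$ is $y_k'=-9y_{k+1}-3y_k$, which gives $(|y|^2)'=3|y|^2$ on $\sum y_k=0$. So the distance to $x^\circ$ increases exponentially within some radius $r_0$. Also $x_k'\ge1-27x_k$. Hence every solution other than $x^\circ$ enters and stays in the compact set $\{|x-x^\circ|\ge r_0,\ \min x_k\ge\frac1{30}\}$.

Up to a nonzero constant factor, $|x-x^\circ|^2$ times the angular velocity about $x^\circ$ equals
$$\sum_kx_k'(x_{k-1}-x_{k+1})=48\,x_0x_1x_2\sum_k\Big(\frac{o_k}{o_{k+1}}-1\Big),\qquad o_k=\frac{x_k}{1+x_k}.$$
By the AM–GM inequality this is positive on that compact set. So solutions rotate, and $x_0-x_1$ crosses zero upwards with speed bounded below. Second derivatives are bounded, which yields $\kappa$ and a sufficiently small $\rho\le r_0$. The time needed from outside $\mathcal D$ is bounded, which yields $\tau^*$. ■

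Say that a system has *property (U)* on a compact set if the set contains at most one entire orbit, and that orbit is a hyperbolic rest point with an unstable eigenvalue.

**Lemma 2** *Let $\dot y=F(y,w,\nu)$, $\dot w=\nu H(y,w,\nu)$ be smooth near $Y\times W\times\{0\}$, with $Y,W$ compact. Suppose that for each $w\in W$ the equation $\dot y=F(y,w,0)$ has exactly one entire orbit in $Y$, a hyperbolic sink $y^*(w)$. If the reduced equation $w'=H(y^*(w),w,0)$ has (U) on $W$, then the full system has (U) on $Y\times W$ for small $\nu>0$. This is uniform in a further parameter ranging over a compact interval on which the hypotheses hold.*

**Proof.** As $\nu\to0$, limits of time translates of entire orbits solve the fast equation with $w$ fixed. Hence $y-y^*(w)\to0$ uniformly along entire orbits. In the time $\nu t$, limits of translates then solve the reduced equation. So for small $\nu$ all entire orbits, if there are any, lie in an arbitrarily small neighborhood of the reduced rest point.

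By Fenichel (1979), near a manifold of hyperbolic sinks of the fast equation there is an attracting slow manifold. It contains all orbits that stay in the neighborhood for all times, and its slow-time vector field converges in $C^1$ to the reduced one. A hyperbolic rest point, its unstable dimension and its isolation among entire orbits all survive $C^1$-small perturbations. The same argument applies along any convergent sequence of the further parameter. ■

### C.2 The Second Game

Let $\Delta=\min_{b\ne a}(u_a-u_b)>0$ for player 2, evaluated against $A$, and let $z$ attain the minimum. Name four more of her actions $n,0',1',2'$. The last three are her *trembles*. Name three actions of player 1 other than $A$ the *clock actions* $0,1,2$. We specify the payoffs of $\gamma_2$ multiplied by $f_2$.

**Player 1.** Clock action $k$ earns $24K$ against $k'$ and $0$ against everything else. Every other action earns the constant $-1-f_1(\max\pi^1-\min\pi^1)$, with extrema taken over $\gamma_1$.

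**Player 2.** Against a mixture $x$ of clock actions, with $g=\mu(x_0-x_1-\rho)$, she earns:

| $n$ | $a$ | $z$ | $k'$ | any other action |
|---|---|---|---|---|
| $0$ | $g$ | $g+Z(g-\eta)$ | $-K(1+x_{k+1})$ | $-2\mu$ |

Against a non-clock action she earns the same as against clock action $0$.

Set $\mu=M\Delta\max\{200/\kappa,\,2/\rho\}$. Given $\lambda\ge C_0M\log M$, set $\eta=\min\{\Delta/10,\ \kappa\mu/(12\lambda)\}$. Then choose, in this order, $Z$ large, $K$ large, $\xi$ small and $\varepsilon$ small.

Below, $C$ denotes absolute constants, and $B$ denotes constants independent of $K,\xi,\varepsilon$. Both may change from line to line. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$ with everything else fixed, uniformly over times and orbits.

### C.3 Entire Orbits in $R_\delta$

Fix an entire orbit in $R_\delta$. The *reach* of a class is the probability, $q$ or $1-q$, of its partition. We use three elementary consequences of (1).

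- **(F1)** All probabilities are at least a constant times $\varepsilon$.
- **(F2)** If $b'$ always earns at least as much as $b$ in a class with mixed action $y$, then $y_b\le y_{b'}$. Otherwise $\frac d{dt}\log(y_b/y_{b'})\le\varepsilon(1/y_b-1/y_{b'})$ would make the ratio unbounded in backward time.
- **(F3)** Suppose that on some interval a class has reach bounded below, and a set of its actions beats all the others by a fixed margin. The weight $W$ of the others obeys $\dot W\le-\text{const}\cdot W(1-W)+\varepsilon(M_i-1-M_iW)$. So $W=O(\varepsilon)$ after a delay $O(\log(1/\varepsilon))$, and without delay if this holds initially.

Variables without a player index belong to player 2.

**Step 1: trembles are rare.** Write $v_{k'}=-Kh_k$, so that $h_k\in[1,2]$. For $y\in\{c,p\}$ with reach $r$, put
$$T_y=\sum_ky_{k'},\qquad F_y=rK\sum_kh_ky_{k'}\ \ge\ rKT_y .$$
By (F2), $T_y\le\frac12$. For large $K$, (1) gives
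$$\dot T_y\le-(1-T_y)F_y+BrT_y+3\varepsilon\le-\tfrac13F_y+3\varepsilon,\qquad\dot r\ge-F_y-Br+\lambda\varepsilon(1-2r).$$
Consider $T_y-\frac13\min\{r,\varepsilon/B\}$. When $r<\varepsilon/B$ its derivative is at most $(\frac{10}3-\frac\lambda6)\varepsilon<0$. When $r\ge\varepsilon/B$ and $T_y\ge12B/K$, it is at most $-\varepsilon$ almost everywhere. The function is bounded on all of $\mathbb R$, so it never exceeds $12B/K$.

With $T=T_c+T_p$ and $F=F_c+F_p$ we obtain, for $t'\le t$,
$$T\le B/K,\qquad\int_{t'}^tF\le3T(t')+18\varepsilon(t-t').\tag{7}$$
Adding the equations for $c_{k'}$ and $p_{k'}$ now gives
$$\Big|Kh_k\,\sigma_2^2(k')-2\varepsilon+\tfrac d{dt}(c_{k'}+p_{k'})\Big|\le\frac BK(F+\varepsilon).\tag{8}$$

**Step 2: player 1 runs the clock.** In his coarse class every clock action beats $A$, so $c^1_A\le\frac14$ by (F2). Since $\sigma_1^1(A)\ge\frac12$, we have $q^1\le\frac23$.

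On $R_\delta$, action $A$ is best in $\gamma_1$ by some weighted margin $\Delta'>0$. By (F3), $s^1$ is concentrated on $A$ and $p^1$ on the clock actions, up to $O(\varepsilon)$. For small $\xi$ it follows that
$$\dot q^1\le q^1(-\Delta'/6+24F)+\lambda\varepsilon.$$
By (7) and Gronwall's inequality, $q^1=O(\varepsilon)$.

Let $x$ be $p^1$ conditioned on the clock actions. Up to $O(\varepsilon)$, player 1 plays $A$ in $\gamma_1$ and $x$ in $\gamma_2$. With $\psi_k=24K\sigma_2^2(k')$,
$$\dot x_k=(1-q^1)\,x_k(\psi_k-x\cdot\psi)+\frac{\varepsilon(1-3x_k)}{p^1_0+p^1_1+p^1_2}.\tag{9}$$
By (7), the total variation of $x$ on $[t',t]$ is at most $C[T(t')+\varepsilon(t-t')]$.

From now on let $g(t)=v_a(t)$, so that $v_z=g+Z(g-\eta)$ exactly. Then
$$|g(t)-g(t')|\le C\mu\,[T(t')+\varepsilon(t-t')]+O(\varepsilon).\tag{10}$$

Substitute (8) into (9), using $h_k=1+x_{k+1}+O(\varepsilon)$, and integrate the derivative term by parts. By (7) and the variation bound, $x$ satisfies the integral form of (6) in slow time, with error at most $B/K$ on intervals of slow length $\tau^*$. On such an interval, Gronwall's inequality keeps $x$ within $B/K$ of the solution of (6) with the same starting point.

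**Step 3: a training inequality.** Consider two *plans* for player 2: the coarse partition with $a$, and the fine partition with $(a,n)$. Define:

| plan | $r$ | $\ell$ | $E$ | $m$ |
|---|---|---|---|---|
| coarse | $q$ | $-\log c_a$ | $(u+v)_a-c\cdot(u+v)$ | $s\cdot u+p\cdot v-\xi-(u+v)_a$ |
| fine | $1-q$ | $-\log(s_ap_n)$ | $u_a-s\cdot u+v_n-p\cdot v$ | $c\cdot(u+v)+\xi-u_a-v_n$ |

Here $E$ is the loss from executing the plan imperfectly, and $m$ is the advantage of the other partition over the plan. In both cases
$$\dot\ell\le-rE+2M\varepsilon,\qquad\dot r=-r(1-r)(E+m)+\lambda\varepsilon(1-2r).$$
Suppose the plan's actions are best in their classes by a margin $\alpha>0$, so that $E\ge\alpha(1-e^{-\ell})$. Put $\Phi=\ell-r/2$. We claim that
$$E\ge2m\ \text{ and }\ \Phi\ge-\tfrac1{10}\quad\Longrightarrow\quad\dot\Phi\le-\lambda\varepsilon/8.\tag{11}$$
Indeed, $\dot\Phi\le-rE/4+2M\varepsilon-\lambda\varepsilon(1-2r)/2$. If $r\le\frac14$, use $\lambda\ge16M$. If $r>\frac14$, then $\ell\ge\frac1{40}$, so $rE$ is bounded below and dominates the noise terms. Note also that $r\ge-2\Phi$ always.

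**Step 4: the clock stays in $\mathcal D$.** Suppose $x\notin\mathcal D$ at some time. By Lemma 1 and Step 2, on a later interval $g$ is within $B/K$ of a function $\bar g$ that rises from $-\mu\rho$ to $\mu\rho$ at a slow-time speed between $\kappa\mu$ and $C\mu$. Take $K$ so large that
$$Z\,|g-\bar g|\le\eta/20.$$
Write $t[y]$ for the time at which $\bar g=y$. Let $t_1$ be the first time in this interval with $g=\eta$.

On $[t[-\Delta/2],t_1]$, action $a$ is best in the coarse class by at least $\Delta/3$. Up to $t[-\eta]$, action $n$ is best in $\{\gamma_2\}$ by at least $\eta/2$.

The gaps between $t[-\Delta/2]$, $t[-\Delta/4]$ and $t[-\Delta/8]$ have slow length at least $1/(CM)$. A best action satisfies $\dot y\ge\varepsilon(1-My)$. Hence from $t[-\Delta/4]$ on, each plan has $\ell\le\ell_0:=C\log M$ for as long as its actions remain best. We take $\ell_0\ge1$. If $C_0$ is large and $E\ge2m$ holds from $t[-\Delta/4]$ on, then (11) gives $\Phi\le-\frac1{10}$ from $t[-\Delta/8]$ on.

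*(a) The class $\{\gamma_2\}$ learns $n$.* Before $t[-\eta]$ the fine plan has $m\le-\eta/2+\xi<0$. So $1-q\ge\frac15$ on $[t[-\Delta/8],t[-\eta]]$. By (F3), $p_n=1-O(\varepsilon)$ at $t[-\eta]$.

*(b) The games are merged in time.* We claim that at every $t\in[t[-\eta],t_1]$ with $g(t)\ge0$,
$$c_a=1-O(\varepsilon),\qquad1-q=O(\varepsilon),\qquad(1-q)(v_a-p\cdot v)\le2\lambda\varepsilon.\tag{12}$$
On $[t[-\Delta/2],t_1]$ the coarse plan satisfies
$$E\ge\max\{\tfrac\Delta3(1-c_a),\tfrac K2T_c\},\qquad m\le\max\{-g,0\}-\tfrac K2T_p-\xi.\tag{13}$$

We first bound $q$ from below. If $E>2m$ throughout $[t[-\Delta/4],t]$, then $q\ge\frac15$ on $[t[-\Delta/8],t]$.

Otherwise let $t'$ be the last time in that interval with $E\le2m$, and put $\zeta=-g(t')$. By (13), at $t'$ we have
$$\zeta\ge\xi,\qquad T\le6\zeta/K,\qquad1-c_a\le6\zeta/\Delta.$$
Treating $\zeta\le\Delta/12$ and $\zeta>\Delta/12$ separately gives $\Phi(t')\le12\ell_0\zeta/\Delta$.

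Since $g(t)-g(t')\ge\zeta$, inequality (10) with $K$ large gives $\varepsilon(t-t')\ge\zeta/(CM\Delta)$. By (11), over the first half of $[t',t]$ the function $\Phi$ either reaches $-\frac1{10}$ or falls by at least $\lambda\zeta/(CM\Delta)$. For large $C_0$ this exceeds $13\ell_0\zeta/\Delta$. Hence $\Phi\le-\min\{\xi/\Delta,\frac1{10}\}$ on the second half.

In both cases $q$ is bounded below on an interval of positive slow length ending at $t$, with bounds independent of $\varepsilon$. By (F3), $1-c_a$, $E$ and $T_c$ are $O(\varepsilon)$ on $J=[t-\varepsilon^{-1/2},t]$.

On $J$, inequality (10) and $g(t)\ge0$ give $-g\le C\mu T_p+o(1)$. By (13), $m\le-\xi/2$ there. Thus $1-q=O(\varepsilon)$ on the second half of $J$. On that half $s$, $p$ and $x$ change by $o(1)$, so
$$\tfrac d{dt}(1-q)\le(m(t)+o(1))(1-q)+\lambda\varepsilon.$$
Therefore $(1-q)|m|\le2\lambda\varepsilon$ at $t$. Since $|m|\ge v_a-p\cdot v$, this proves (12).

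*(c) The class $\{\gamma_2\}$ keeps $n$.* Put $\pi=1-p_n$. On $[t[-\eta],t_1]$,
$$\dot\pi\le(1-q)\,p_n\,\pi\max\{g,0\}+M\varepsilon.$$
When $g\ge0$ we have $p_ng\le v_a-p\cdot v$. So (12) gives $\dot\pi\le2\lambda\varepsilon\pi+M\varepsilon$ throughout. The interval has slow length at most $3\eta/(\kappa\mu)$. By (a) and the choices of $\eta$ and $\mu$,
$$\pi(t_1)\le\frac{5M\eta}{\kappa\mu}\le\frac\eta{40\Delta}.$$

*(d) The coarse class switches to $z$.* Let $t_2=t[\eta+2\Delta/Z]$. The interval $[t_1,t_2]$ has slow length at most $3\Delta/(Z\kappa\mu)$. On it,
$$g\ge0.9\eta,\qquad v_z\ge0.8\eta,\qquad v_z-v_a\le3\Delta.$$
The difference $d=(u+v)_z-(u+v)_a$ is within $\eta/10$ of $\bar d=Z(\bar g-\eta)-\Delta$, which increases to $\Delta$.

Consider times after $t_1$ up to which $q\ge\frac12$ and $\pi\le\eta/(20\Delta)$. Both $a$ and $z$ beat all other actions in the coarse class by a fixed margin. This uses that $z$ is a second-best reply to $A$. Hence $c_a+c_z=1-O(\varepsilon)$.

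While $\bar d\le-\eta/5$ we have $c_z=O(\varepsilon)$, and afterwards $d\ge-0.3\eta$. So the coarse plan has $E\le0.3\eta+O(\varepsilon)$. The coarse partition therefore beats the fine one by at least
$$p_ng-3\Delta\pi-E\ge\eta/3.$$
Together with (12) at $t_1$, this gives $1-q\le6\lambda\varepsilon/\eta$. Consequently $\dot\pi\le(24\lambda\Delta/\eta+M)\varepsilon$. For large $Z$, $\pi$ rises by less than $\eta/(40\Delta)$. So both provisional bounds hold up to $t_2$.

While $\bar d\ge\Delta/2$, an interval of positive slow length, $z$ is strictly best in the coarse class. By (F3), $qc_z=1-O(\varepsilon)$ at $t_2$. This contradicts membership in $R_\delta$. Hence $x\in\mathcal D$ at all times.

**Step 5: only an unstable rest point remains.** With $x\in\mathcal D$ we have $g\le-\Delta$. The fine plan's actions are best by a fixed margin, and its $m$ is negative and bounded away from zero. Since $\Phi$ is bounded on $\mathbb R$ by (F1), implication (11) gives $1-q\ge\frac15$ always. By (F3), $1-s_a$ and $1-p_n$ are $O(\varepsilon)$, and then so is $q$.

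Divide by $\varepsilon$ the variables $q^1,q^2$ and all the coordinates of $s^i,p^i$ shown to be $O(\varepsilon)$. These are bounded fast variables. At $\varepsilon=0$ each obeys $\dot y=1-Gy$ or $\dot y=\lambda-Gy$, where $G>0$ is the corresponding payoff loss. The slow variables are $x,c^1,c^2$.

Let $G_b>0$ be a player's loss from using the coarse partition with $b$ instead of the current fine play. It is constant for player 1 and equals $u_a-u_b-v_b(x)-\xi$ for player 2. In the reduced system each $c^i$ follows
$$c_b'=1+(\lambda-M_i)c_b-\frac{\lambda c_bG_b}{c\cdot G},\tag{14}$$
and $x$ follows (6) with $\phi_k$ replaced by
$$24\Big[\frac1{h_k}+\frac{\lambda Kc_{k'}}{c\cdot G}\Big],\qquad h_k=1+x_{k+1}.\tag{15}$$
By Lemma 2 it suffices to prove (U) for this system on $\{x\in\mathcal D,\ T_c\le B/K\}$.

We apply Lemma 2 again, with small parameter $1/K$ and with $\xi$ in a small interval $[0,\xi_0]$. The fast variables are $y_k=Kc_{k'}\in[0,B]$. The slow ones are $x$, $c^1$ and $\hat c$, which is $c^2$ conditioned on the non-trembles. The fast equation is
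$$\dot y_k=1-\frac{\lambda h_ky_k}{\hat c\cdot G+\sum_jh_jy_j}=y_k\frac{\partial\Psi}{\partial y_k},\qquad\Psi=\sum_j\log y_j-\lambda\log\Big(\hat c\cdot G+\sum_jh_jy_j\Big).$$
The faces $y_k=0$ repel, and $\Psi$ has a negative definite Hessian in the coordinates $\log y$. So the only bounded entire orbit is the hyperbolic sink $h_ky_k=\hat c\cdot G/(\lambda-3)$. We enlarge $B$ if necessary to include it.

At this sink (15) equals $48/h_k$. In the second reduced system, therefore, $x$ follows (6) and $c^1$ follows (14). The vector $\hat c$ follows (14) with $\lambda-3$ and $M_2-3$ in place of $\lambda$ and $M_2$. By Lemma 1, an entire orbit with $x\in\mathcal D$ has $x\equiv x^\circ$.

For constant $G$, equation (14) is the replicator gradient flow of $\sum_b\log c_b-\lambda\log(c\cdot G)$. In the simplex coordinates $e_b=c_bG_b/(c\cdot G)$, this function equals
$$\sum_b\log e_b+(\lambda-M_i)\log\sum_b\frac{e_b}{G_b}+\text{const}.$$
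It has a negative definite Hessian and tends to $-\infty$ at the boundary. So (14) has just one entire orbit, a hyperbolic sink, and the same holds for $\hat c$. The Jacobian of the second reduced system is block triangular, with a source in $x$. This is property (U). Applying Lemma 2 twice, (1) has (U) on $R_\delta$.

**Conclusion.** If a trajectory eventually stays in $R_\delta$, its limit set consists of entire orbits in $R_\delta$. It must then converge to the single hyperbolic rest point there, which has an unstable eigenvalue. The stable manifold of that point has Lebesgue measure zero. ■

**Remark.** If $\gamma_2$ is learned alone, trembles come from one class only, and the second term of (15) is absent. The reduced equation is then (6) with $24$ in place of $48$. Its eigenvalues at $x^\circ$ have real part $-\frac34$. By Fenichel's theorem, the equilibrium $(x^\circ,n)$ is a limit of asymptotically stable rest points of learning in that single game.
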